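\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cw}{\mathcal{W}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\cb}{\mathcal{B}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\IN}{\mathrm{in}}
\newcommand{\depth}{\mathrm{depth}}

\title{The Limits of Architecture:\\
A Logarithmic Bound on Interactions in Compositional Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

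\begin{document}
\maketitle

\begin{abstract}
A computation skeleton determines which functions have small norm in the kernel
space of a randomly initialized network. We ask whether a skeleton can be
tailored to one given interaction of high order, and show that it cannot. In
the compositional kernel of any skeleton, whatever its size, depth, wiring and
activations, a parity of $k$ bits has norm $2^{\Omega(k)}$. Consequently, under
every product distribution, functions of norm $R$ are close to sums of
interactions of order $O(\log R)$. On the uniform cube, one sparse hidden layer
matches every deep skeleton up to a polynomial. Neural tangent kernels can
escape the bound, and they can do so exactly when the activation is even.
\end{abstract}

\tableofcontents

\section{Introduction}

Choosing an architecture is the main way to give a neural network prior
knowledge. Daniely, Frostig and Singer~\cite{DFS} made this precise for wide
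random networks. They describe an architecture by a \emph{computation skeleton}
$\cs$ and attach to it a kernel space $\ch_\cs$. The functions of moderate norm
in $\ch_\cs$ are those that training the last layer can reach. Their main
example concerns $n$ input bits and a norm bound slightly above $n$. A fully
connected layer then affords products of only a constant number of bits, while
a convolutional skeleton affords products of about $\log^{0.999}n$ adjacent
bits.

How much further could a better skeleton go? Suppose that the designer is told
the target, say the product of the first $k$ bits, and may use any graph and a
different activation at every node. The usual dimension arguments give no
obstruction, since any single function has small norm for some kernel.
Expressivity gives none either, since a small tree of quadratic units computes
the product exactly.

We show that the logarithm in that example is the limit for all skeletons. The
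product of $k$ bits has norm exponential in $k$ in every $\ch_\cs$, at a
universal rate. The bound and its proof lead to the following conclusions.

\begin{itemize}
\item The highest order of a parity that some skeleton expresses with norm $R$
is $\Theta(\log R)$. The upper bound on the order of interactions holds for all
functions in $\ch_\cs$ and all product distributions.

\item On the uniform cube, depth is worth at most a polynomial. Every skeleton
can be replaced by a single sparse hidden layer whose size does not depend on
that of the original.

\item Architecture as a whole is worth at most a factor $n^{O(\log R)}$ over one
fully connected layer, and a gap of this form does occur.

\item Tangent kernels obey the same kind of bound if the activation is not
even. With an even activation, a tangent kernel can put almost all of its trace
on one long parity. Training all layers in the kernel regime can thus be
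exponentially better than training the last layer of \emph{any} skeleton.
\end{itemize}

\section{Related work}

\paragraph{Spectra of compositional kernels.}
Skeletons and their kernels, also called conjugate or NNGP kernels, come
from~\cite{DFS}. Daniely~\cite{Dan17} related them to stochastic gradient
descent, and Jacot et al.~\cite{JGH} introduced the tangent kernel. The closest
result to ours is the weak spectral simplicity bias of Yang and
Salman~\cite{YS}. For fully connected networks on the cube, the eigenvalue
$\mu_k$ of degree $k$ satisfies $\mu_k\le\mu_{k-2}$. For a kernel of trace one
this gives $\mu_k\le 2^{1-k}$. The monotonicity fails for general skeletons
(Example~\ref{ex:mono}).

Xiao~\cite{Xiao} finds the orders of magnitude of eigenvalues from the graph of
the network, for fixed depth and degree as the dimension grows. Convolutional
families are also analyzed in~\cite{GGJB,CFW}. Bietti and Bach~\cite{BB} show
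that depth does not change the eigenvalue decay of fully connected ReLU
kernels. Simon et al.~\cite{SAD} show that one hidden layer can realize a
dot-product kernel as either its conjugate or its tangent kernel. We are not
aware of an earlier decay bound that is uniform over graphs, depths and
activations.

\paragraph{Hardness of parities.}
No kernel is good for all parities at once~\cite{KMS,DM}. Such results choose
the parity after the kernel, whereas we choose the skeleton after the parity.
Lower bounds for a fixed parity were proved by Abbe et al.~\cite{ACHK} and by
Shoshani and Shamir~\cite{SS} for fully connected ReLU networks with one hidden
layer. Their results cover noisy gradient descent at finite width. Ours concern
the limiting kernels, and cover every skeleton.

\paragraph{Restrictions and Fourier tails.}
Our theorem resembles that of Linial, Mansour and Nisan~\cite{LMN} for shallow
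circuits, with no loss in the depth. The idea of strengthening an induction so
that it holds under all restrictions goes back to H\aa stad~\cite{Has}. Weighted
decompositions into subcubes are common in query complexity~\cite{JK}. We also
use a $U$-statistic of Hoeffding~\cite{Hoe}, and a standard reduction from
product spaces to the cube (compare~\cite{BOW}).

\section{Setting}

\paragraph{Notation.}
Let $\Omega=\{\pm1\}^n$. For $A\subseteq[n]$, the parity on $A$ is
$\chi_A(t)=\prod_{i\in A}t_i$. The Fourier coefficients of $f:\Omega\to\R$ are
written $f[A]=\E_t f(t)\chi_A(t)$, with $t$ uniform. The symbol $\odot$ denotes
the coordinatewise product. The ball of radius $R$ in a Hilbert space $\ch$ is
$\ch^R$.

\paragraph{Input space.}
As in~\cite{DFS}, inputs are tuples $\x=(\x^1,\dots,\x^n)$ in
$\cx=(\mathbb S^{d-1})^n$. For $d=1$ we have $\cx=\Omega$. A \emph{product
distribution} on $\cx$ is one under which $\x^1,\dots,\x^n$ are independent.

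\paragraph{Activations.}
All activations are normalized so that $\E\sigma(X)^2=1$ for a standard
Gaussian $X$. The \emph{dual} of $\sigma$ is
$\hat\sigma(\rho)=\E\sigma(X)\sigma(Y)$, where $X,Y$ are standard Gaussians with
correlation $\rho$.

\section{Skeletons and their profiles}

A \emph{skeleton} is a finite directed acyclic graph with input nodes
$1,\dots,n$, an activation $\sigma_v$ at every other node $v$, and a non-input
output node $o$. Inputs may be left unused. The depth of a node is the length of
the longest path ending at it, and $\depth(\cs)=\depth(o)$. For any quantity
$X_u$ attached to the nodes, $\tilde X_v$ denotes its average over the set
$\IN(v)$ of in-neighbors of $v$.

\subsection{From skeletons to compositional kernels}

Once a function is assigned to each input node, functions at the other nodes
are defined by
\begin{equation}\label{eq:rec}
K_v=\hat\sigma_v(\tilde K_v).
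\end{equation}

\begin{definition}[Kernel and profile]
The \emph{compositional kernel} $\kappa_\cs(\x,\y)$ is the function $K_o$
obtained by assigning $\langle\x^i,\y^i\rangle$ to input $i$. Its space and norm
are $\ch_\cs$ and $\|\cdot\|_\cs$. The \emph{profile} $K_\cs:\Omega\to[-1,1]$ is
the function $K_o$ obtained by assigning $t_i$ to input $i$. More generally, for
$a\in[0,1]^n$, the profile $K^a_\cs$ is obtained by assigning $a_i+(1-a_i)t_i$.
\end{definition}

When $d=1$ we have $\kappa_\cs(\x,\y)=K_\cs(\x\odot\y)$. The numbers $K_\cs[A]$
are then the eigenvalues of the kernel. They are non-negative, they sum to one,
and $\|\chi_A\|_\cs^2=1/K_\cs[A]$.

\begin{example}[A skeleton tailored to a parity]\label{ex:match}
Divide $A$ into pairs and at most one remaining element. Attach a node with dual
activation $\rho^2$ to each pair $\{i,j\}$. Its profile is $(1+t_it_j)/2$.
Attach a ReLU node, with profile $(1+t_i)/2$, to the remaining element $i$. Feed
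these $\lceil|A|/2\rceil$ nodes into an output node with dual activation
$\rho^m$. Their profiles take values in $\{0,1\}$, so $K_\cs$ tends to their
product as $m\to\infty$. Hence $K_\cs[A]\to2^{-\lceil|A|/2\rceil}$.
\end{example}

\begin{example}[Eigenvalues are not monotone]\label{ex:mono}
Let $v$ read inputs $2$ and $3$, let $o$ read $v$ and input $1$, and give both
nodes the dual activation $\rho^2$. Then $K_\cs=(1+K_v+2t_1K_v)/4$, so
$K_\cs[\{1,2,3\}]=1/4$ while $K_\cs[\{2\}]=0$.
\end{example}

\subsection{From skeletons to tangent kernels}

We consider tangent kernels for $d=1$ and activations with
$\hat\sigma'(1)<\infty$. The next definition is the usual
recursion~\cite{JGH,Xiao} for a network with a linear readout.

\begin{definition}[Tangent profile]
Let $\Theta_v=0$ at input nodes, and at all other nodes let
\begin{equation}\label{eq:ntk}
\Theta_v=\hat\sigma_v'(\tilde K_v)\,\big(\tilde K_v+\tilde\Theta_v\big).
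\end{equation}
Put $\Theta_\cs=K_o+\Theta_o$. The \emph{tangent profile} is
$\theta_\cs=\Theta_\cs/\Theta_\cs(\one)$, where $\one=(1,\dots,1)$.
\end{definition}

The kernel $\theta_\cs(\x\odot\y)$ equals one on the diagonal, as $\kappa_\cs$
does, so their norms are on the same scale.

\section{Main results}

Throughout the paper, $\lambda_0=1.0001$. We start with binary inputs.

\begin{theorem}\label{thm:main}
For every skeleton $\cs$ and every $A\subseteq[n]$,
\[
K_\cs[A]\le\lambda_0^{\,1-|A|}.
\]
Equivalently, for $d=1$ we have $\|\chi_A\|_\cs^2\ge\lambda_0^{|A|-1}$.
\end{theorem}

Together with Example~\ref{ex:match}, this shows that the infimum of
$\|\chi_A\|_\cs$ over all skeletons is $2^{\Theta(|A|)}$ for $|A|\ge2$. We do
not determine the best base. Our value of $\lambda_0$ is chosen to keep the
proof short, and the example shows that it cannot be raised above $\sqrt2$. For
the ReLU we do reach $\sqrt2$.

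\begin{theorem}\label{thm:relu}
If all activations of $\cs$ are ReLU, then $K_\cs[A]\le2^{-|A|/2}$ for every $A$.
\end{theorem}

Under a product distribution, a function has an orthogonal decomposition
$f=\sum_Af^{=A}$, where $f^{=A}$ is the pure interaction among the coordinates
in $A$ (see Section~\ref{sec:back}).

\begin{theorem}\label{thm:prod}
Let $d\ge1$, let $\cd$ be a product distribution on $\cx$, and let $\cs$ be a
skeleton. Every $f\in\ch_\cs$ satisfies
\[
\sum_{A\subseteq[n]}\Big(\frac{1+\lambda_0}{2}\Big)^{|A|}
\|f^{=A}\|_{L^2(\cd)}^2\le\lambda_0\|f\|_\cs^2 .
\]
If all activations are ReLU, then
$\sum_A(1.2)^{|A|}\|f^{=A}\|^2_{L^2(\cd)}\le\|f\|^2_\cs$.
\end{theorem}

In particular, for $R\ge2\epsilon$, every $f\in\ch_\cs^R$ is within $\epsilon$ in
$L^2(\cd)$ of a sum of functions of $O(\log(R/\epsilon))$ coordinates each.

We next compare architectures. A skeleton is \emph{shallow} if its output node
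has the identity activation and all its other non-input nodes, called hidden
nodes, read only inputs.

\begin{theorem}\label{thm:shallow}
Let $d=1$, $n\ge2$, $R\ge1$ and $0<\epsilon\le1/2$. Measure distances in $L^2$ of
the uniform distribution, and let $\cs$ be any skeleton.
\begin{enumerate}[label=(\roman*)]
\item There is a shallow skeleton $\cs'$ with at most $R^2/\epsilon^2$ hidden
nodes such that every $f\in\ch_\cs^R$ is within $\epsilon$ of $\ch_{\cs'}^{R'}$,
where $R'=(R/\epsilon)^{O(1)}$. If all activations of $\cs$ are ReLU, one can take
$R'=R\,(R/\epsilon)^4$.
\item The same approximation holds with $R'=R\,n^{O(\log(R/\epsilon))}$ when
$\cs'$ is one fully connected layer with activation proportional to $e^x$.
\end{enumerate}
The implied constants are universal.
\end{theorem}

Part (ii) cannot be made polynomial. Let $R\ge2$ and
$|A|=2\lfloor\log_2R\rfloor\le n$. Example~\ref{ex:match} gives a skeleton with
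$\chi_A\in\ch_\cs^R$. For any tower of fully connected layers, symmetry forces the
eigenvalue at $A$ to be at most $1/\binom n{|A|}$. Every function within $1/2$ of
$\chi_A$ then has squared norm at least $\binom n{|A|}/4$, which is
$n^{\Omega(\log n)}$ for $R=n$.

Finally we turn to tangent kernels. A \emph{$\sigma$-skeleton} is a skeleton in
which each activation is $\sigma$ or the identity.

\begin{theorem}\label{thm:ntk}
Let $\sigma$ be an activation with $\gamma:=\hat\sigma'(1)\in(0,\infty)$.
\begin{enumerate}[label=(\roman*)]
\item If $\sigma$ is not even, there is $\lambda_\sigma>1$ such that
$\theta_\cs[A]\le\lambda_\sigma^{1-|A|}$ for all $\sigma$-skeletons $\cs$ and all
$A$.
\item If $\sigma$ is even, then for every $A$ of size $k\ge1$ and every
$\eta\in(0,1)$, some $\sigma$-skeleton has $\theta_\cs[A]\ge1-\eta$. If moreover
$\gamma>1$ and $\hat\sigma'$ is H\"older continuous on $[-1,1]$, then
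$O_\sigma(k\log(2k/\eta))$ non-input nodes suffice.
\item If $\sigma$ is even and $\gamma\le1$, then
$\theta_\cs[A]\le5\,\depth(\cs)\,\lambda_0^{-|A|}$ for all $\sigma$-skeletons $\cs$
and all $A$.
\end{enumerate}
\end{theorem}

Thus a tangent kernel never concentrates on a long parity with ReLU or $\tanh$.
With $|x|$ it can, but only at exponential depth. With $x^2-1$ or $\cos(2x)$ it
can at nearly linear size.

\subsection{Biases and unequal weights}

The proofs of Theorems~\ref{thm:main}--\ref{thm:shallow} use only that
$\tilde K_v$ is a convex combination of the constant $1$ and the functions $K_u$,
$u\in\IN(v)$. These theorems therefore also hold for the kernels with bias terms
of~\cite{DFS}, and for skip connections with arbitrary normalized weights.

\section{Mathematical background}\label{sec:back}

\paragraph{Dual activations.}
We use the following facts from~\cite[Section 8]{DFS}. A dual activation has the
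form $\hat\sigma(\rho)=\sum_{m\ge0}b_m\rho^m$, where $b_m$ is the square of the
$m$th Hermite coefficient of $\sigma$ and $\sum_mb_m=1$. In particular, $\sigma$
is even (almost everywhere) if and only if $b_m=0$ for all odd $m$. The $m$th
Hermite polynomial has dual $\rho^m$. The normalized multiple of $e^{ax}$ has dual
$e^{a^2(\rho-1)}$. The dual of the ReLU is non-negative and $1$-Lipschitz, with
$b_0=1/\pi$ and $b_1=1/2$.

\paragraph{Kernel spaces.}
A kernel on $\Omega$ of the form $K(z\odot z')$ equals
$\sum_AK[A]\chi_A(z)\chi_A(z')$. Hence $K[A]\ge0$, and the squared norm of $F$ in
its space is
\begin{equation}\label{eq:rkhs}
\sum_AF[A]^2/K[A],
\end{equation}
with $0/0=0$. Let $\kappa$ be a kernel on $\cx$ and let $P:\Omega\to\cx$ be any
map. Then the norm of $f\circ P$ for the kernel $\kappa(P(z),P(z'))$ is at most
the norm of $f$ for $\kappa$. This is immediate from the description of kernel
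spaces by feature maps~\cite[Section 6]{DFS}.

\paragraph{Orthogonal decomposition.}
Let $\cd$ be a product distribution. Every $f\in L^2(\cd)$ is uniquely a sum of
orthogonal functions $f^{=A}$, where $f^{=A}$ depends only on the coordinates in
$A$ and has mean zero in each of them. On the uniform cube, $f^{=A}=f[A]\chi_A$.
Draw $\x\sim\cd$, and form $\x'$ by independently keeping each coordinate with
probability $p$ and resampling it otherwise. We call $(\x,\x')$ a
\emph{$p$-correlated pair}. Then~\cite[Chapter 8]{OD}
\begin{equation}\label{eq:noise}
\E f(\x)f(\x')=\sum_Ap^{|A|}\|f^{=A}\|^2_{L^2(\cd)} .
\end{equation}

\section{The subcube norm}

We need a norm that forces Fourier decay and is submultiplicative. A
\emph{subcube} $C\subseteq\Omega$ is obtained by fixing the values of a set $I(C)$
of coordinates, and $1_C$ is its indicator. The \emph{restriction} $f|_C$ is the
function on all of $\Omega$ obtained by substituting those values into $f$.

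\begin{definition}[Subcube norm]
For $1<\lambda\le2$ and $f:\Omega\to\R$, let
\[
N_\lambda(f)=\min\Big\{\sum_C|a_C|\,(\lambda/2)^{|I(C)|}\;:\;f=\sum_Ca_C1_C\Big\},
\qquad
\|f\|_\lambda=\max_CN_\lambda(f|_C).
\]
Here $C$ ranges over all subcubes, including $\Omega$.
\end{definition}

Both are norms, both are non-decreasing in $\lambda$, and
$N_\lambda(f)\le\|f\|_\lambda$.

\begin{lemma}\label{lem:norm}
For all $f,g:\Omega\to\R$:
\begin{enumerate}[label=(\alph*)]
\item If $C$ fixes the coordinates in a set $I$ to uniformly random values, then
$N_\lambda(f)\le\lambda^{|I|}\,\E_CN_\lambda(f|_C)$.
\item $\|f|_C\|_\lambda\le\|f\|_\lambda$ and
$\|fg\|_\lambda\le\|f\|_\lambda\|g\|_\lambda$.
\item $\|1_C\|_\lambda\le1$ and $\|t_i\|_\lambda\le\lambda$.
\item $|f[A]|\le\lambda^{-|A|}\|f\|_\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:cut}
N_\lambda(1_Cf)\le(\lambda/2)^{|I(C)|}N_\lambda(f|_C).
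\end{equation}
Take an optimal representation of $f|_C$ and average it over the coordinates in
$I(C)$. This leaves $f|_C$ unchanged. An indicator that fixes $j$ of these
coordinates becomes $2^{-j}$ times an indicator that fixes $j$ fewer
coordinates, so its cost is multiplied by $\lambda^{-j}\le1$. We may therefore
assume that no subcube in the representation fixes a coordinate of $I(C)$.
Multiplying the representation by $1_C$ gives~\eqref{eq:cut}.

Summing~\eqref{eq:cut} over the $2^{|I|}$ subcubes with $I(C)=I$ gives (a). The
first part of (b) holds because a restriction of a restriction is a restriction.
If $f=\sum_Ca_C1_C$ is optimal, then~\eqref{eq:cut} gives
\[
N_\lambda(fg)\le\sum_C|a_C|N_\lambda(1_Cg)\le N_\lambda(f)\|g\|_\lambda .
\]
Applying this to $f|_C$ and $g|_C$ completes (b).

For (c), a restriction of $1_C$ is zero or the indicator of a subcube. A
restriction of $t_i$ is $\pm1$ or $1_{\{t_i=1\}}-1_{\{t_i=-1\}}$. For (d), the
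coefficient $1_C[A]$ vanishes unless $A\subseteq I(C)$. In that case its absolute
value is $2^{-|I(C)|}\le\lambda^{-|A|}(\lambda/2)^{|I(C)|}$.
\end{proof}

\section{Words and triads}\label{sec:words}

Submultiplicativity alone loses a factor of $\lambda$ for every occurrence of an
input. Some loss is unavoidable if arbitrary products are allowed, because
$\chi_A$ is a product of inputs. The recursion~\eqref{eq:rec}, however, only
multiplies a function by itself. To exploit this we write a square through
\emph{three} independent samples, using
\[
U(y_1,y_2,y_3)=\frac{y_1y_2+y_1y_3+y_2y_3}{3}.
\]
The third sample creates cancellation. A product of two signs always has
absolute value one, but $U$ equals $-1/3$ on any three signs that disagree.

\begin{definition}[Words and triads]
A \emph{label} is one of the symbols $1,-1,t_1,\dots,t_n$. Words and triads are
finite formal expressions, defined together. A \emph{word} is an ordered product
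of zero or more triads. A \emph{triad} is an expression
$U(s_1g_1,s_2g_2,s_3g_3)$, where $g_1,g_2,g_3$ are words and $s_1,s_2,s_3$ are
labels, called its \emph{outer labels}. The \emph{size} of an expression is the
number of triads in it, nested ones included.

A triad is \emph{aligned} if its outer labels are the same symbol. It is
\emph{split} if they are constants and are not all equal.
\end{definition}

Each word defines a function $\Omega\to[-1,1]$, and the empty word defines the
constant $1$. Restricting a word replaces some labels by constants and yields a
word of the same size.

\begin{lemma}\label{lem:triad}
Let $T=U(s_1g_1,s_2g_2,s_3g_3)$ be a triad.
\begin{enumerate}[label=(\alph*)]
\item If $T$ is aligned, it equals an average of three words of smaller size.
\item If $T$ is split, it equals $U(g_1,g_2,-g_3)$ after reordering the $g_i$.
\item Suppose that $T$ is not aligned. Fix the variables among its outer labels
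to uniformly random values. The resulting triad is aligned or split, and it is
split with probability at least $1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), $T=(g_1g_2+g_1g_3+g_2g_3)/3$. Part (b) holds because $U$ is symmetric and
$U(-y)=U(y)$. For (c), two different labels take different values with
probability at least $1/2$.
\end{proof}

Let $\cw\subseteq\R^\Omega$ be the closed convex hull of the words. Let $\ck$ be
the closed convex hull of the functions $sg$, where $s$ is a label and $g$ is a
word. Then $\cw\subseteq\ck$, $\cw\cdot\cw\subseteq\cw$ and
$\cw\cdot\ck\subseteq\ck$.

\begin{lemma}\label{lem:closure}
If $K\in\ck$, then all even powers of $K$ lie in $\cw$ and all powers of $K$ lie
in $\ck$. Consequently, all the functions $K_v$ and $\tilde K_v$ that occur in the
computation of a profile $K^a_\cs$ lie in $\ck$.
\end{lemma}

\begin{proof}
If $K=\sum_jp_js_jg_j$ is a finite convex combination, then
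\[
K^2=\sum_{i,j,l}p_ip_jp_l\,U(s_ig_i,s_jg_j,s_lg_l)\in\cw .
\]
By continuity, $K^2\in\cw$ for every $K\in\ck$. Hence $K^{2m}\in\cw$ and
$K^{2m+1}\in\ck$ for all $m\ge0$. As $\ck$ is closed and convex,
$\hat\sigma(K)\in\ck$ for every activation $\sigma$. The input functions
$a_i+(1-a_i)t_i$ lie in $\ck$, so the last claim follows by induction along the
skeleton.
\end{proof}

\section{Proofs}

\subsection{Words have norm at most one}

In this subsection $N=N_{\lambda_0}$ and $\|\cdot\|=\|\cdot\|_{\lambda_0}$.
Fixing the outer labels of a triad costs a factor of at most $\lambda_0^3$. To pay
for it, we show that split triads have norm bounded away from one. A bound of the
form $\|z\|\le\beta<1$ does not propagate through nesting, since for
$U(1,1,-z)=(1-2z)/3$ it only gives $(1+2\beta)/3>\beta$. We use instead a ball
whose center is slightly positive. Set
\[
c=\frac1{30},\qquad\delta=\frac{17}{20},\qquad\beta=c+\delta=\frac{53}{60},\qquad
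\Lambda=1.001,
\]
and let $\cb=\{z\in\R^\Omega:\|z-c\|\le\delta\}$. Elements of $\cb$ have norm at
most $\beta$. We will use the numerical inequalities
\begin{equation}\label{eq:num}
\lambda_0^3\,\frac{1+\Lambda}2\le\Lambda,\qquad
\lambda_0^3\,\frac{1+\beta}2\le1,\qquad
\Lambda^6\cdot\frac{38}{45}\le\delta .
\end{equation}
Their left-hand sides are less than $1.0009$, $0.942$ and $0.8496$ respectively.

\begin{lemma}[The ball is contracted]\label{lem:ball}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $z,z'\in\cb$ and $\|g\|\le1$, then $zz'g\in\cb$.
\item If $z_1,z_2,z_3\in\{1\}\cup\cb$, then $\|U(z_1,z_2,-z_3)-c\|\le38/45$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), $\|zz'g-c\|\le\beta^2+c<0.82<\delta$.

For (b), let $Y=z_1z_2-z_1z_3-z_2z_3-3c$. We must show that
$\|Y\|\le38/15=2.533\ldots$. Write $z_i=c+w_i$ whenever $z_i\in\cb$, so that
$\|w_i\|\le\delta$. Up to exchanging $z_1$ and $z_2$ there are five cases.
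\begin{enumerate}
\item If $z_1=z_3=1$, then $Y=-1-3c$ and $\|Y\|\le1.1$.
\item If $z_1=z_2=1$ and $z_3\in\cb$, then $Y=1-5c-2w_3$ and
$\|Y\|\le1-5c+2\delta=38/15$.
\item If $z_1=1$ and $z_2,z_3\in\cb$, then
$Y=-(3c+c^2)+(1-c)w_2-(1+c)w_3-w_2w_3$, so
\[
\|Y\|\le3c+c^2+2\delta+\delta^2<2.524 .
\]
\item If $z_3=1$ and $z_1,z_2\in\cb$, then
$Y=-(5c-c^2)-(1-c)(w_1+w_2)+w_1w_2$, so
\[
\|Y\|\le5c-c^2+2(1-c)\delta+\delta^2<2.532 .
\]
\item If $z_1,z_2,z_3\in\cb$, then $\|Y\|\le3\beta^2+3c<2.441$.\qedhere
\end{enumerate}
\end{proof}

Call a word \emph{exposed} if it is empty or its first triad is split. The next
lemma lets us replace any word by an exposed one, at a cost that does not depend
on its size.

\begin{lemma}[Exposing a split]\label{lem:expose}
Let $h_0,h_1:\Omega\to\R$ and $m\ge0$. Let $M$ be the maximum of
$\|h_0+h_1g'\|$ over exposed words $g'$ of size at most $m$. Then every word $g$ of
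size at most $m$ satisfies $\|h_0+h_1g\|\le\Lambda M$.
\end{lemma}

\begin{proof}
We keep $h_0,h_1,m$ fixed and use induction on the size of $g$. The empty word is
exposed. Let $g$ be non-empty and put $F=h_0+h_1g$. For every subcube $C$ we have
$F|_C=(h_0+h_1\cdot g|_C)|_C$, and so $N(F|_C)\le\|h_0+h_1\cdot g|_C\|$. This has
two consequences.
\begin{itemize}
\item If the first triad of $g|_C$ is split, then $N(F|_C)\le M$.
\item If it is aligned, then $g|_C$ is an average of three smaller words by
Lemma~\ref{lem:triad}(a). The induction hypothesis gives $N(F|_C)\le\Lambda M$.
\end{itemize}
In the remaining case, let $C'\subseteq C$ additionally fix, at random, the
variables among the outer labels of the first triad of $g|_C$. There are at most
three such variables. By Lemma~\ref{lem:triad}(c), one of the two cases above
applies to $C'$, and the first has probability at least $1/2$.
Lemma~\ref{lem:norm}(a) and~\eqref{eq:num} give
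\[
N(F|_C)\le\lambda_0^3\,\E_{C'}N(F|_{C'})
\le\lambda_0^3\,\frac{M+\Lambda M}2\le\Lambda M.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:words}
Every split triad lies in $\cb$. Every word $g$ satisfies $\|g\|\le1$ and
$\|g-c\|\le0.97$.
\end{theorem}

\begin{proof}
Let $H(m)$ be the statement that split triads of size at most $m$ lie in $\cb$ and
words of size at most $m$ have norm at most one. $H(0)$ is clear. Assume $H(m)$.

\emph{Step 1.} We claim that for every word $g$ of size at most $m$ and all
functions $h_0,h_1$,
\begin{equation}\label{eq:sub}
\|h_0+h_1g\|\le\Lambda^2\sup_{z\in\{1\}\cup\cb}\|h_0+h_1z\|.
\end{equation}
By Lemma~\ref{lem:expose}, at the cost of a factor $\Lambda$ we may replace $g$ by
$1$ or by a word $Tg'$ with $T$ split. In the second case we apply the lemma again
to $g'$, with $h_1T$ in place of $h_1$. At a total cost of $\Lambda^2$, the word
$g$ has now been replaced by $1$, by $T$, or by $TT'g''$. Here $T,T'$ are split
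triads, $g''$ is a word, and each has size at most $m$. By $H(m)$ and
Lemma~\ref{lem:ball}(a), both $T$ and $TT'g''$ lie in $\cb$. This
proves~\eqref{eq:sub}.

\emph{Step 2.} Let $T$ be a split triad of size $m+1$. Write
$T=U(g_1,g_2,-g_3)$, where the words $g_i$ have size at most $m$. The expression
$U(y_1,y_2,-y_3)-c$ has the form $h_0+h_1y_i$ in each argument when the other two
are held fixed. Applying~\eqref{eq:sub} to the three arguments in turn, and then
Lemma~\ref{lem:ball}(b) and~\eqref{eq:num}, we obtain
\[
\|T-c\|\le\Lambda^6\sup_{z_1,z_2,z_3\in\{1\}\cup\cb}\|U(z_1,z_2,-z_3)-c\|
\le\Lambda^6\cdot\frac{38}{45}\le\delta .
\]
Thus $T\in\cb$.

\emph{Step 3.} Let $T$ be any triad of size $m+1$. If it is aligned, then
$N(T)\le1$ by Lemma~\ref{lem:triad}(a) and $H(m)$. Otherwise, fix the variables
among its outer labels at random. With probability at least $1/2$ the result is
split, and then its norm is at most $\beta$ by Step 2. In all other cases it is
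aligned. Lemma~\ref{lem:norm}(a) gives $N(T)\le\lambda_0^3(1+\beta)/2\le1$. Every
restriction of $T$ is again a triad of size $m+1$, so $\|T\|\le1$. A word of size
$m+1$ is a product of triads of size at most $m+1$, so its norm is at most one by
Lemma~\ref{lem:norm}(b). This proves $H(m+1)$.

Hence $H(m)$ and~\eqref{eq:sub} hold for all $m$. Taking $h_0=-c$ and $h_1=1$
in~\eqref{eq:sub} gives $\|g-c\|\le\Lambda^2\max(1-c,\delta)<0.97$.
\end{proof}

\subsection{Proofs of Thms.~\ref{thm:main} and~\ref{thm:relu}}

Both theorems follow from Lemma~\ref{lem:norm}(d) and the case $a=0$ of the next
statement.

\begin{theorem}\label{thm:profile}
For every skeleton $\cs$ and every $a\in[0,1]^n$, we have
$\|K^a_\cs\|_{\lambda_0}\le\lambda_0$. If all activations are ReLU, then
$\|K^a_\cs\|_{\sqrt2}\le1$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:words} and Lemma~\ref{lem:norm}, $\|sg\|_{\lambda_0}\le\lambda_0$
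for every label $s$ and word $g$. The same bound then holds on all of $\ck$, and
Lemma~\ref{lem:closure} gives the first claim.

For the ReLU we argue directly, using the constant term of its dual. Let
$\lambda=\sqrt2$. Let $\ell=\sum_ip_it_i$ be a convex combination of the variables.
We first show that
\begin{equation}\label{eq:lin}
\|\ell^j\|_\lambda\le1\ \text{ for even }j,\qquad
\|\ell^j\|_\lambda\le\lambda\ \text{ for odd }j .
\end{equation}
For $i\ne i'$, the functions $(t_i+t_{i'})/2$ and $(1+t_it_{i'})/2$ have norm at
most one. Indeed, each is a signed sum of two indicators of cost
$(\lambda/2)^2=1/2$, and fixing one or both variables leaves zero or a signed
indicator of a subcube. If all $p_i\le1/2$, then $\ell$ is a convex combination of
functions $(t_i+t_{i'})/2$, because each vertex of the polytope
$\{p\in[0,\frac12]^n:\sum_ip_i=1\}$ has two entries equal to $1/2$. Then
$\|\ell\|_\lambda\le1$. Otherwise, say $p_1>1/2$. Then
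\[
t_1\ell=(2p_1-1)+\sum_{i\ne1}2p_i\,\frac{1+t_1t_i}2
\]
has norm at most one, and $\ell^j=t_1^j(t_1\ell)^j$. In both cases~\eqref{eq:lin}
follows.

Now consider the family of functions $G=\alpha\ell+(1-\alpha)g$, with
$\alpha\in[0,1]$, $\ell$ as above and $\|g\|_\lambda\le1$. We claim that
$\|\hat\sigma(G)\|_\lambda\le1$. The family is closed under restrictions, since
variables that become constants can be absorbed into $g$. It therefore suffices
to bound $N_\lambda(\hat\sigma(G))$.

Expand $\hat\sigma(G)=\sum_{j,l}c_{jl}\,\ell^jg^l$ binomially. The coefficients
are non-negative and sum to one, with $c_{00}=1/\pi$ and $c_{10}=\alpha/2$. The
terms with odd $j$ have total weight
\[
\omega=\frac{1-\hat\sigma(1-2\alpha)}2\le\min\Big(\alpha,\frac12\Big).
\]
Let $\tau=\min(\alpha/2,1/\pi)$, so that $\tau\ge\omega/2$. Separate the part
$\tau(1+\ell)$ from the expansion. Since $1+t_i=2\cdot1_{\{t_i=1\}}$, we have
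$N_\lambda(1+\ell)\le\lambda$. Bounding the other terms by~\eqref{eq:lin} gives
\[
N_\lambda(\hat\sigma(G))\le\lambda\tau+(1-\omega-\tau)+\lambda(\omega-\tau)
=1+(\lambda-1)\omega-\tau\le1 .
\]
This proves the claim. By induction along the skeleton, $\tilde K_v$ belongs to
the family and $\|K_v\|_\lambda\le1$ at every non-input node $v$.
\end{proof}

\subsection{Proofs of Thms.~\ref{thm:prod} and~\ref{thm:shallow}}

\begin{proof}[Proof of Theorem~\ref{thm:prod}]
Let $(\lambda,B)=(\lambda_0,\lambda_0)$ in general and $(\lambda,B)=(\sqrt2,1)$ for
the ReLU. Functions in $\ch_\cs$ are continuous and bounded, so $f\in L^2(\cd)$.

Draw $\x_{1},\x_{-1}$ independently from $\cd$. Define $P:\Omega\to\cx$ by
$P(z)^i=\x^i_{z_i}$, and let $F=f\circ P$. With
$a_i=(1+\langle\x_1^i,\x_{-1}^i\rangle)/2$ we have
$\langle P(z)^i,P(z')^i\rangle=a_i+(1-a_i)z_iz_i'$. Hence
$\kappa_\cs(P(z),P(z'))=K^a_\cs(z\odot z')$. By Theorem~\ref{thm:profile} and
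Lemma~\ref{lem:norm}(d), $K^a_\cs[A]\le B\lambda^{-|A|}$. The facts on kernel
spaces in Section~\ref{sec:back} now give
\begin{equation}\label{eq:box}
\sum_A\lambda^{|A|}F[A]^2\le B\|f\|_\cs^2 .
\end{equation}

Let $p\in[0,1]$ and let $(z,z')$ be a $p$-correlated pair on the uniform cube,
independent of $P$. The events $z_i=z_i'$ are independent and have probability
$(1+p)/2$. Thus $(P(z),P(z'))$ is a $(1+p)/2$-correlated pair for $\cd$.
Applying~\eqref{eq:noise} on both spaces yields
\[
\E_P\sum_Ap^{|A|}F[A]^2=\sum_A\Big(\frac{1+p}2\Big)^{|A|}\|f^{=A}\|^2_{L^2(\cd)} .
\]
Both sides are polynomials in $p$, so the identity also holds at $p=\lambda$.
Taking expectations in~\eqref{eq:box} completes the proof, as
$(1+\sqrt2)/2>1.2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shallow}]
Put $Q=R^2/\epsilon^2$ and $\ca=\{A:K_\cs[A]\ge1/Q\}$. Then $|\ca|\le Q$. By
Theorem~\ref{thm:main}, the sets in $\ca$ have size at most
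$k=1+\log_{\lambda_0}Q$. For the ReLU, Theorem~\ref{thm:relu} allows $k=2\log_2Q$.
Given $f\in\ch^R_\cs$, let $f'=\sum_{A\in\ca}f[A]\chi_A$. By~\eqref{eq:rkhs},
\[
\|f-f'\|_{L^2}^2\le R^2/Q=\epsilon^2\qquad\text{and}\qquad\sum_Af[A]^2\le R^2 .
\]
It remains to bound $\|f'\|_{\cs'}$. We may assume that $\ca$ is non-empty.

For (i), give $\cs'$ one hidden node for each $A\in\ca$. It reads the inputs in $A$
and has dual activation $e^{|A|(\rho-1)}$. For $A=\emptyset$, use a constant
activation on any input. The profile of this node is $\prod_{i\in A}e^{t_i-1}$,
whose coefficient at $A$ is $((1-e^{-2})/2)^{|A|}\ge(2/5)^k$. The output node
averages the hidden nodes, and all their coefficients are non-negative. Hence
$K_{\cs'}[A]\ge(2/5)^k/Q$ for $A\in\ca$, and
\[
\|f'\|^2_{\cs'}\le Q\,(5/2)^kR^2=(R/\epsilon)^{O(1)}.
\]
For the ReLU, $(5/2)^k\le Q^3$, which gives $\|f'\|_{\cs'}\le RQ^2$.

For (ii), the profile is $e^{-1}\prod_i\big(\cosh\frac1n+t_i\sinh\frac1n\big)$.
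Its coefficient at $A$ is at least $e^{-1}n^{-|A|}$, so
$\|f'\|_{\cs'}^2\le e\,n^kR^2$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:ntk}}

Write $\hat\sigma'=\gamma\phi$. The power series $\phi(\rho)=\sum_m\phi_m\rho^m$
has non-negative coefficients that sum to one. It is odd exactly when $\sigma$ is
even.

\begin{proof}[Proof of (i)]
Let $b=\min\big(\frac12,\sum_{m\text{ even}}\phi_m\big)>0$ and
$\lambda=\lambda_\sigma=\min(\lambda_0,1+0.03b)$. We claim that
$\|\phi(K)\|_\lambda\le1$ for all $K\in\ck$.

By Lemma~\ref{lem:closure}, $\phi(K)\in b\,\cw+(1-b)\,\ck$. By convexity it
suffices to consider $F=bg+(1-b)sg'$, with words $g,g'$ and a label $s$. These
functions form a family closed under restrictions, so it suffices to show
$N_\lambda(F)\le1$. The bounds of Theorem~\ref{thm:words} hold for
$\|\cdot\|_\lambda$ because $\lambda\le\lambda_0$. If $s=1$, they give
$N_\lambda(F)\le1$. If $s=-1$, then
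\[
F=b\big((g-c)-(g'-c)\big)-(1-2b)g',
\]
so $N_\lambda(F)\le1.94b+1-2b=1-0.06b$. If $s=t_i$, fixing $t_i$ leads to these
two cases. Lemma~\ref{lem:norm}(a) then gives
$N_\lambda(F)\le\lambda(1-0.03b)\le1$. This proves the claim.

Thus $\|\hat\sigma_v'(\tilde K_v)\|_\lambda\le\hat\sigma_v'(1)$ at every
$\sigma$-node, and the same holds trivially at identity nodes. Also, every
function in $\ck$ has $\|\cdot\|_\lambda$-norm at most $\lambda$. Induction
on~\eqref{eq:ntk} gives
\[
\|\Theta_v\|_\lambda\le\hat\sigma_v'(1)\big(\lambda+\lambda\tilde\Theta_v(\one)\big)
=\lambda\,\Theta_v(\one).
\]
Hence $\|\theta_\cs\|_\lambda\le\lambda$, and Lemma~\ref{lem:norm}(d) applies.
\end{proof}

\begin{proof}[Proof of (ii)]
The chain rule multiplies different functions along a path. We make one path
dominate and arrange that its factors are close to $t_1,\dots,t_k$.

Assume $A=[k]$. Choose an integer $q\ge1$ such that $\xi=2^{-q}$ satisfies
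\[
\gamma\xi\le1/2\qquad\text{and}\qquad\phi(1-2\xi)\ge1-\eta/(2k).
\]
Begin with a $\sigma$-node that reads only input $1$. Since $\sigma$ is even, this
node has $K\equiv1$ and $\Theta\equiv\gamma$. Follow it with a chain of $r$ nodes,
which are $\sigma$-nodes if $\gamma>1$ and identity nodes otherwise. At the last
node $u_0$ of the chain, $\Theta_{u_0}$ is a constant $M_0$. In the first case
$M_0\ge\gamma^r$, and in the second $M_0\ge r$.

For $j=1,\dots,k$, append after $u_{j-1}$ a chain of $q$ identity nodes, each
reading its predecessor and input $j$. Then append a $\sigma$-node $u_j$ that
reads only the last of them. The output node is $u_k$.

Each identity node in stage $j$ maps its predecessor's pair $(K,\Theta)$ to
$(K',K'+\Theta/2)$, where $K'=(K+t_j)/2$. Therefore
\[
\tilde K_{u_j}=(1-\xi)t_j+\xi K_{u_{j-1}},\qquad
|\tilde\Theta_{u_j}-\xi\Theta_{u_{j-1}}|\le2 .
\]
With $\psi_j=\phi(\tilde K_{u_j})$, equation~\eqref{eq:ntk} gives
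$|\Theta_{u_j}-\gamma\xi\psi_j\Theta_{u_{j-1}}|\le3\gamma$. Since
$|\gamma\xi\psi_j|\le1/2$, iterating gives the pointwise bound
\[
\Big|\Theta_\cs-M\prod_{j=1}^k\psi_j\Big|\le B,\qquad\text{where }
M=(\gamma\xi)^kM_0\text{ and }B=6\gamma+1 .
\]
The function $\phi$ is odd and non-decreasing, so
$t_j\psi_j\ge\phi(1-2\xi)\ge1-\eta/(2k)$. Thus
$\chi_A\prod_j\psi_j\ge1-\eta/2$ everywhere. Choose $r$ so that $M\ge4B/\eta$.
Then
\[
\theta_\cs[A]\ge\frac{M(1-\eta/2)-B}{M+B}\ge1-\frac\eta2-\frac{2B}M\ge1-\eta .
\]
The skeleton has $1+r+k(q+1)$ non-input nodes. If $\phi$ is H\"older continuous,
we can take $q=O_\sigma(\log(2k/\eta))$. If also $\gamma>1$, we can take
$r=O_\sigma(kq+\log(1/\eta))$.
\end{proof}

\begin{proof}[Proof of (iii)]
Let $\|\cdot\|=\|\cdot\|_{\lambda_0}$. Define $\alpha_v=1$ at inputs, $\alpha_v=0$
at $\sigma$-nodes, and $\alpha_v=\tilde\alpha_v$ at identity nodes. We show by
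induction that
\[
\|K_v\|\le1+\alpha_v/3,\qquad\|\Theta_v\|\le\depth(v)\,(3-\alpha_v).
\]
Both bounds hold at inputs. At a node $v$ of depth $L\ge1$, averaging gives
$\|\tilde K_v\|\le1+\tilde\alpha_v/3\le3-\tilde\alpha_v$ and
$\|\tilde\Theta_v\|\le(L-1)(3-\tilde\alpha_v)$. Hence
$\|\tilde K_v+\tilde\Theta_v\|\le L(3-\tilde\alpha_v)$, which settles identity
nodes.

At a $\sigma$-node, Lemma~\ref{lem:closure} gives $K_v\in\cw$ and
$\phi(\tilde K_v)\in\tilde K_v\cdot\cw$. By Theorem~\ref{thm:words}, $\|K_v\|\le1$
and
\[
\|\Theta_v\|\le\gamma\,(1+\tilde\alpha_v/3)\,L\,(3-\tilde\alpha_v)\le3L .
\]
This completes the induction. It follows that
$\|\Theta_\cs\|\le2+3\,\depth(\cs)\le5\,\depth(\cs)$. Since
$\Theta_\cs(\one)\ge1$, Lemma~\ref{lem:norm}(d) finishes the proof.
\end{proof}

\section{Discussion}

\paragraph{Role of depth and wiring.}
For independent inputs, a skeleton decides which interactions of logarithmic
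order receive weight, and it cannot reach beyond that order. On the uniform cube,
one sparse layer can make the same selection at polynomial cost. Depth may still
save polynomial factors, and it may describe a good selection concisely. Note
that Theorem~\ref{thm:main} bounds each eigenvalue separately. High degrees can
carry most of the trace, as they do for the deep erf networks of~\cite{YS}, but
only by spreading it over exponentially many parities.

\paragraph{Role of multiplication.}
Suppose that skeletons were allowed a node that multiplies two incoming kernels,
as a product of two independent linear projections does. Then $k-1$ such nodes
would give a parity of $k$ bits norm one. With chosen weights, this node adds
nothing to a quadratic activation, because $4xy=(x+y)^2-(x-y)^2$. At random
initialization and infinite width, Theorem~\ref{thm:main} shows that no
arrangement of pointwise activations can substitute for it.

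\paragraph{The last layer as a proxy.}
It is suggested in~\cite{DFS} that architectures can be compared by training only
their last layer. Theorem~\ref{thm:ntk}(ii) gives a case in which this proxy fails
already at the level of limiting kernels. A skeleton of size $O(k\log k)$ gives a
parity constant norm in its tangent space, while that parity has exponential norm
in the compositional space of every skeleton.

\paragraph{Future work.}
The best base in Theorem~\ref{thm:main} lies between $1.0001$ and $\sqrt2$. We do
not know whether Example~\ref{ex:match} is optimal. Our results concern limiting
kernels and independent coordinates. They do not cover feature learning, or
weight sharing combined with pooling, where the kernel also compares different
positions of its two inputs. It also remains open whether the polynomial depth
reduction of Theorem~\ref{thm:shallow} holds for arbitrary input distributions.

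\end{document}
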